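# Exact Growth Rate of the Monomial Expansion of the two-dimensional Dyson Gas for Integer Values of Γ/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $m=\Gamma/2$ is an integer, the partition function of the two-dimensional one-component plasma on a hard or soft disk is a finite sum. It has one positive term for each partition with a non-zero coefficient in the $m$-th power of the Vandermonde determinant. Some admissible partitions are known to have coefficient zero. We prove that these cancellations do not change the exponential size of the sum. For every fixed integer $m\ge2$, the number of non-zero terms for $N$ particles lies between $\kappa^N\exp[-cN^{3/5}(\log N)^{4/5}]$ and $\kappa^N$. Here $\kappa=(w+1)^{w+1}/w^w$, $w=2\lfloor m/2\rfloor$, and $c$ depends only on $m$. In particular, the number of Slater determinants in the Laughlin state at filling $1/3$ and the number of monomials in the generic Hankel determinant both have growth rate exactly $27/4$. The bound concerns the exact expansion, and not its approximate truncations.

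Key words: Coulomb gas, Vandermonde determinant, Laughlin wave function, screening operators

## 1. Introduction

The two-dimensional one-component plasma (2dOCP) consists of $N$ equal charges with logarithmic repulsion in a neutralizing background. At coupling $\Gamma$, its Boltzmann factor in complex coordinates is proportional to

$$|\Delta_N|^{\Gamma}\prod_{i=1}^N\omega(|z_i|),\qquad \Delta_N=\prod_{1\le i<j\le N}(z_j-z_i).$$

The weight $\omega$ is a Gaussian for the soft disk, or Dyson gas, and a truncated Gaussian for the hard disk. If $m=\Gamma/2$ is an integer, one can expand $\Delta_N^m$ in monomials and integrate term by term [2]. Salazar and Téllez [1] used this method to express the excess energy and the two-body density as averages over partitions for odd $m$. They identified the growth of the number of terms as the obstacle to treating large systems. Our purpose is to determine how much could be gained by finding and discarding every term that vanishes.

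The same expansion gives the Laughlin wave function in the angular momentum basis [3,4]. Di Francesco, Gaudin, Itzykson and Lesage [3] raised the problem of counting its terms, and studied the *admissible* partitions, those allowed by degree considerations. Admissibility is not sufficient for a non-zero coefficient. Scharf, Thibon and Wybourne found exceptions for $m=3$, starting at $N=8$ [5]. Exceptions also occur for $m=2$ [6] and, as Le and Weber recently proved, for every even $m\ge4$ [7]. All admissible partitions do occur in a $q$-deformation of the odd case [8], but this gives no lower bound at $q=1$.

The lower bounds known to us have too small a base. The coefficients factorize over concatenated partitions (see [9]), so the number of terms is supermultiplicative in $N$. For $m=2$, the tabulated value $19\,713\,695$ at $N=13$ [10] then gives the base $3.64$. Thomas's theorem on circulant determinants of prime power order [11] improves this to $4$. We prove that the true base is $27/4$, and we determine it for every $m\ge2$. To our knowledge, it was not previously known for any such $m$.

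The proof draws on the vertex operator description of the coefficients [9,12]. Sections 4 and 5 establish a finite-particle form of known properties of screening operators. The determinant (10) is due to Feigin and Fuchs and to Tsuchiya and Kanie [13,14], and the complex used for odd $m$ is a version of Felder's [15]. We prove what we need, so no conformal field theory is assumed. The new steps are the non-vanishing of individual monomials, their completion to terms of $\Delta_N^m$, and the resulting count.

Section 2 states the results, and Section 3 relates them to the partition function. The non-vanishing theorem is proved in Section 6 for even $m$ and in Section 7 for odd $m$. Sections 8 and 9 contain the completion and the count.

## 2. Summary of Results

Fix an integer $m=\Gamma/2\ge2$. A *configuration* of length $k$ is a sequence of integers $0\le s_1\le\dots\le s_k$, required to be strictly increasing if $m$ is odd. Its entries are called parts, and they are listed in the opposite order to [1]. Parts shared by two configurations are counted with multiplicity.

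We write $[z^s]F$ for the coefficient of $z_1^{s_1}\cdots z_k^{s_k}$ in $F$. For a configuration $\mu$ of length $N$, put

$$C^{(N)}_\mu=[z^\mu]\,\Delta_N^m .$$

The root partition is $\lambda_i=m(i-1)$. The configuration $\mu$ is *admissible* if $\sum_{i\le j}(\mu_i-\lambda_i)\ge0$ for all $j$, with equality for $j=N$. Let $\mathcal N_m(N)$ be the number of admissible configurations, and let $\mathcal T_m(N)$ be the number of configurations with $C_\mu^{(N)}\ne0$. Set

$$w=2\lfloor m/2\rfloor,\qquad \kappa=\frac{(w+1)^{w+1}}{w^w}.$$

**Theorem 1.** *For each integer $m\ge2$ there is a constant $c$ such that, for all $N\ge2$,*

$$\boxed{\ \kappa^N\exp\!\left[-cN^{3/5}(\log N)^{4/5}\right]\ \le\ \mathcal T_m(N)\ \le\ \mathcal N_m(N)\ \le\ \kappa^N .\ }\tag{1}$$

The first growth rates are as follows.

| $\Gamma$ | $4,\ 6$ | $8,\ 10$ | $12,\ 14$ |
|---|---|---|---|
| $\lim \mathcal T_m(N)^{1/N}$ | $27/4$ | $3125/256$ | $823543/46656$ |

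Theorem 1 is deduced from the following result, which applies to every configuration lying above the root.

**Theorem 2.** *Let $s$ be a configuration of length $k$ with $s_i\ge\lambda_i$ for all $i$, and let $n=\sum_i(s_i-\lambda_i)$.*

*(a) There is a symmetric polynomial $f$ with $[z^s]\,\Delta_k^mf\neq0$.*

*(b) For every integer $\ell\ge0$ there is a configuration $\mu$ of length $k+\ell$, with $C^{(k+\ell)}_\mu\ne0$, that shares at least $k-n/(\ell+1)$ parts with $s$.*

For $\ell\ge n$, the configuration $\mu$ therefore contains all of $s$. A smaller choice of $\ell$ shows that every configuration near the root is close to a non-zero term.

**Theorem 3.** *Let $1\le H\le N$ be integers, and let $\nu$ be a configuration of length $N$ with $|\nu_i-\lambda_i|\le H$ for all $i$. Then some $\mu$ with $C_\mu^{(N)}\neq0$ shares at least $N-(m+3)\sqrt{HN}$ parts with $\nu$.*

## 3. Partition function

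Distinct monomials are orthogonal for a radial weight. Let $M_\mu$ be the product of the factorials of the multiplicities in $\mu$, and put $\Phi_j=2\int_0^\infty r^{2j+1}\omega(r)\,dr$. As in [1,2],

$$\frac1{N!}\int|\Delta_N|^{2m}\prod_{i=1}^N\omega(|z_i|)\,d^2z_i=\pi^N\sum_\mu\frac{\big[C^{(N)}_\mu\big]^2}{M_\mu}\prod_{i=1}^N\Phi_{\mu_i}.\tag{2}$$

Different configurations give different monomials in the moments $\Phi_j$. The right side is therefore a polynomial in these moments with exactly $\mathcal T_m(N)$ terms, all positive. These terms are the weights of the partition averages in [1].

The upper bounds in (1) are elementary. Every monomial of $\Delta_N^m$ has degree at least $m\binom j2$ in $z_1,\dots,z_j$, so a non-zero coefficient forces admissibility. Admissibility implies $\mu_N\le m(N-1)$. For either parity of $m$ we obtain

$$\mathcal T_m(N)\le\mathcal N_m(N)\le\binom{w(N-1)+N}{N}\le\binom{(w+1)N}{N}\le\kappa^N .\tag{3}$$

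For the lower bound we need all symmetric multiples of the Vandermonde power. Working over $\mathbb Q$, define

$$W_k=\{\Delta_k^mf:\ f\text{ a symmetric polynomial in }z_1,\dots,z_k\}.$$

Let $W_k(n)$ be the subspace on which $f$ is homogeneous of degree $n$. We call $n$ the *level*. By convention $W_0=\mathbb Q$, and a space with a negative index is zero.

The *contraction* removes one particle with exponent $s$:

$$\iota_s:W_{k+1}\to W_k,\qquad \iota_sF=[z_{k+1}^s]F .$$

It is zero on $W_0$ and for $s<0$. If $s=mk+h$, it maps $W_{k+1}(n+h)$ into $W_k(n)$. For odd $m$, antisymmetry gives $\iota_s\iota_s=0$.

## 4. The determinant of the contraction

We begin with $s=mk$, where the contraction preserves the level. In this section $m$ ranges over all positive integers.

Let $\Lambda=\mathbb Q[p_1,p_2,\dots]$ be the ring of symmetric functions, with $p_j$ the power sums. Its component $\Lambda^n$ of degree $n$ has dimension $\mathcal P(n)$, the number of partitions of $n$. We set $\mathcal P(n)=0$ for $n<0$. Evaluation in $k\ge n$ variables identifies $\Lambda^n$ with $W_k(n)$.

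Since $\Delta_{k+1}(z,x)^m=\Delta_k^m\,x^{mk}\prod_i(1-z_i/x)^m$, we have

$$\iota_{mk}(\Delta_{k+1}^mf)=\Delta_k^m\,R(m)f,\tag{4}$$

where

$$R(t)f=[x^0]\,\exp\Big(-t\sum_{j\ge1}\frac{p_j}{jx^{j}}\Big)\,f(p_1+x,\,p_2+x^2,\dots).$$

The restriction $R_n(t)$ to $\Lambda^n$ is a square matrix whose entries are polynomials in $t$.

**Lemma 4.** *As an identity of rational functions,*

$$\boxed{\ \det R_n(t)=\prod_{a,b\ge1}\left(\frac{2b-(a+1)t}{2b-(a-1)t}\right)^{\mathcal P(n-ab)} .\ }\tag{5}$$

For example, $\det R_1=1-t$ and $\det R_2=(1-t)(1-3t/2)$, as can be checked directly.

We shall use twice the fact that, if a square polynomial matrix has corank $r$ at a point, its determinant vanishes there to order at least $r$. Indeed, a constant change of basis makes $r$ columns vanish at that point.

*Proof.* For an integer $s$ and $j\ge1$, consider

$$\mathcal D_j=\sum_{i=1}^kz_i^j\,(z_i\partial_{z_i}+j-s).$$

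In one variable this operator sends $z^a$ to $(a+j-s)z^{a+j}$, so it never produces the power $z^s$. It follows that

$$[\mathcal D_i,\mathcal D_j]=(j-i)\mathcal D_{i+j},\qquad \iota_s\mathcal D_j=\mathcal D_j\iota_s .\tag{6}$$

The identity

$$\sum_{i<l}\frac{z_i^{j+1}-z_l^{j+1}}{z_i-z_l}=\Big(k-\frac{j+1}2\Big)p_j+\frac12\sum_{a=1}^{j-1}p_ap_{j-a}$$

gives $\mathcal D_j(\Delta_k^mf)=\Delta_k^m\,D_j(m,mk-s)f$, where

$$D_j(t,y)=\sum_{r\ge1}rp_{r+j}\frac{\partial}{\partial p_r}+\frac t2\sum_{a=1}^{j-1}p_ap_{j-a}+\Big(y+j-\frac{t(j+1)}2\Big)p_j .\tag{7}$$

Since $k$ may be arbitrarily large, (4) and (6) imply the following identities on $\Lambda$:

$$[D_i,D_j]=(j-i)D_{i+j},\qquad R(t)D_j(t,t)=D_j(t,0)R(t).\tag{8}$$

They hold first for positive integers $t$ and integers $y$, and then for all $t,y$ because they are polynomial in these parameters.

Let $U$ be the enveloping algebra of the Lie algebra with basis $L_1,L_2,\dots$ and brackets $[L_i,L_j]=(j-i)L_{i+j}$, graded by $\deg L_j=j$. By the Poincaré–Birkhoff–Witt theorem, $U$ has no zero divisors, and $U_n$ has a basis $L_\sigma=L_{\sigma_1}L_{\sigma_2}\cdots$ indexed by the partitions of $n$. Let $L_j$ act on $\Lambda$ as $D_j(t,y)$. Denote by $G_n(t,y)$ the matrix of

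$$U_n\to\Lambda^n,\qquad u\mapsto u\cdot1,$$

in the bases $L_\sigma$ and $p_\sigma$. From (8) and $R(t)1=1$ we get

$$R_n(t)\,G_n(t,t)=G_n(t,0).\tag{9}$$

It therefore suffices to prove

$$\det G_n(t,y)=\prod_{a,b\ge1}\Big(y+b-\frac{t(a+1)}2\Big)^{\mathcal P(n-ab)} .\tag{10}$$

Fix $a,b$ with $ab\le n$. Take $t=m$ positive and even, and put $s=b+m(a-1)/2$ and $y=ma-s=m(a+1)/2-b$. The functional

$$\varphi(f)=[z_1^s\cdots z_a^s]\,\Delta_a^m\,f(z_1,\dots,z_a)$$

annihilates the image of every $D_j(m,y)$. It does not annihilate $e_a^b\in\Lambda^{ab}$, where $e_a$ is the elementary symmetric function. Indeed, $\varphi(e_a^b)$ is, up to sign, the mean of $|\Delta_a|^m$ over the unit torus.

Hence $G_{ab}(m,y)$ is singular, and some non-zero $u\in U_{ab}$ satisfies $u\cdot1=0$. The kernel of $G_n(m,y)$ then contains $U_{n-ab}\,u$, which has dimension $\mathcal P(n-ab)$.

This corank bound holds at infinitely many points of the line $y=t(a+1)/2-b$. By the vanishing of minors, it holds identically on that line. So each factor of (10), with its stated exponent, divides $\det G_n$ in $\mathbb Q(t)[y]$. Different pairs $(a,b)$ give coprime factors.

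If $\sigma$ has $\operatorname{len}(\sigma)$ parts, the corresponding column of $G_n$ is $y^{\operatorname{len}(\sigma)}p_\sigma$ plus lower powers of $y$. Thus $\det G_n$ is monic in $y$, of degree

$$\sum_{\sigma\vdash n}\operatorname{len}(\sigma)=\sum_{a,b\ge1}\mathcal P(n-ab).$$

The equality holds because $\mathcal P(n-ab)$ counts the partitions of $n$ that contain the part $b$ at least $a$ times. This proves (10), and (5) follows from (9). ∎

At $t=m$, a numerator in (5) vanishes when $b=m(a+1)/2$, and a denominator vanishes when $b=m(a-1)/2$. The order of vanishing of $\det R_n$ is therefore

$$\sum_{\substack{a\ge1\\ m(a+1)\text{ even}}}\mathcal P\Big(n-m\tbinom{a+1}2\Big)-\sum_{\substack{a\ge2\\ m(a-1)\text{ even}}}\mathcal P\Big(n-m\tbinom a2\Big).$$

For even $m$ the two sums cancel, so **$R_n(m)$ is invertible**. For odd $m$ only odd $a$ contribute, and we obtain

$$\operatorname{corank}R_n(m)\le r_n:=\sum_{j\ge1}(-1)^{j-1}\,\mathcal P\Big(n-m\tbinom{j+1}2\Big).\tag{11}$$

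## 5. The range of the contraction

We now pass to all $s\ge mk$ and remove the restriction that the level be smaller than the number of particles.

**Proposition 5.** *Let $k\ge0$ and $s\ge mk$. Then*

$$\boxed{\ \iota_sW_{k+1}=\begin{cases}W_k,& m\text{ even},\\ \{F\in W_k:\ \iota_sF=0\},& m\text{ odd}.\end{cases}\ }\tag{12}$$

*Proof.* For any integer $h$, put $s=mk+h$. Let $K(k,h,n)$ be the level $n$ part of the right side of (12), modulo $\iota_sW_{k+1}(n+h)$. We must show that it vanishes for $h\ge0$. For $k=0$ this follows from $\iota_sz_1^s=1$.

There is an exact sequence

$$0\to W_k\xrightarrow{\ \alpha\ }W_k\xrightarrow{\ \rho\ }W_{k-1}\to0,$$

$$\alpha F=z_1\cdots z_kF,\qquad \rho F=\frac{F(0,z_1,\dots,z_{k-1})}{(z_1\cdots z_{k-1})^m}.$$

On the symmetric factor $f$, the map $\rho$ simply sets one variable to zero. For $k=0$ we take $\alpha$ to be the identity and $\rho=0$. When $m=2$, this is dual to the Rogers–Ramanujan sequence of [17]. The maps satisfy

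$$\iota_s\alpha=\alpha\,\iota_{s-1},\qquad \rho\,\iota_s=\iota_{s-m}\,\rho .$$

The map $\alpha$ raises the level by $k$, and $\rho$ preserves it.

For odd $m$ we thus have a short exact sequence of complexes. For $k\ge1$ its homology sequence contains

$$K(k,h-1,n-k)\to K(k,h,n)\xrightarrow{\ \rho\ }K(k-1,h,n)\to K(k-1,h+m-1,n'),\tag{13}$$

where $n'=n-h-m-k+1$. For even $m$, the snake lemma gives (13) with its last term replaced by zero.

We use induction on $n$, assuming the result at all smaller levels and for all $k,h\ge0$. Negative levels are trivial.

Suppose $h\ge1$. The first term of (13) vanishes, so $\rho$ is injective. By iteration, $K(k,h,n)$ embeds in $K(0,h,n)=0$.

Suppose $h=0$. The last term of (13) vanishes, so $\rho$ is surjective. It is therefore enough to treat $k>2n$. For such $k$, the map $\iota_{mk}:W_{k+1}(n)\to W_k(n)$ is $R_n(m)$. This settles even $m$.

For odd $m$, consider the complex

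$$W_{k+1}(n)\to W_k(n)\to W_{k-1}(n-m)\to W_{k-2}(n-3m)\to\cdots,$$

in which every arrow is $\iota_{mk}$. Since $k>2n$, the term with $k-j$ particles has dimension $\mathcal P(n-m\binom{j+1}2)$. For $j\ge1$ the homology at that term is $K(k-j,\,mj,\,n-m\binom{j+1}2)$, which vanishes by induction. The arrow leaving $W_k(n)$ consequently has rank $r_n$. By (11),

$$\dim K(k,0,n)=\mathcal P(n)-r_n-\operatorname{rank}R_n(m)\le0 .\qquad∎$$

## 6. Non-vanishing monomials for even values of Γ/2

It is convenient to pass to the dual spaces. Let $S$ be the polynomial algebra on $v_0,v_1,\dots$ if $m$ is even, and the exterior algebra on these generators if $m$ is odd. Pair its degree $k$ part with $W_k$ by

$$\langle v_{s_k}\cdots v_{s_1},F\rangle=[z^s]F .$$

Since $\langle v_sx,F\rangle=\langle x,\iota_sF\rangle$, the annihilators of the spaces $W_k$ form an ideal of $S$. Let $A=\bigoplus_kA_k$ be the quotient algebra. For $m=2$ it is the principal subspace of Feigin and Stoyanovsky [16].

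Each $A_k$ is graded by the weight $s_1+\dots+s_k$. Its homogeneous pieces are finite-dimensional and dual to those of $W_k$. Theorem 2(a) is the statement

$$v_{s_k}\cdots v_{s_1}\ne0\quad\text{in }A.\tag{14}$$

Let $m$ be even. The transpose of Proposition 5 says that multiplication by $v_s$ is injective on $A_j$ whenever $s\ge mj$. Starting from $1\in A_0$, multiply successively by $v_{s_1},\dots,v_{s_k}$. Since $s_i\ge m(i-1)$, each step is injective. This proves Theorem 2(a) for even $m$.

## 7. Non-vanishing monomials for odd values of Γ/2

For odd $m$ we have $v_s^2=0$, so the preceding argument fails. The transpose of Proposition 5 gives only

$$x\in A_j,\quad s\ge mj,\quad v_sx=0\quad\Longrightarrow\quad x\in v_sA_{j-1}.\tag{15}$$

We first extend (15) to linear combinations of the generators.

**Lemma 6.** *Let $m$ be odd, let $B$ be a commutative $\mathbb Q$-algebra, and let $v=v_s+c_1v_{s-1}+\dots+c_sv_0$ with $c_i\in B$ and $s\ge mj$. If $x\in A_j\otimes B$ and $vx=0$, then $x\in v\,(A_{j-1}\otimes B)$.*

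*Proof.* Put $c(z)=1+c_1z+\dots+c_sz^s$. Define a $B$-algebra endomorphism $T$ of $S\otimes B$ by

$$Tv_a=v_a+c_1v_{a-1}+\dots+c_sv_{a-s},$$

where generators with negative index are zero. It satisfies

$$\langle Tx,F\rangle=\Big\langle x,\ F\prod_ic(z_i)\Big\rangle .$$

Multiplication by $\prod_ic(z_i)$ preserves $W_k\otimes B$, so $T$ descends to $A\otimes B$. It is invertible there, because $T-1$ lowers the weight and is thus locally nilpotent. Statement (15) remains true after tensoring with $B$, and $Tv_s=v$. Applying $T$ proves the lemma. ∎

We now treat all the factors in (14) together. The complexes below are those of the Bernstein–Gelfand–Gelfand correspondence [18], and the induction is in the spirit of the acyclicity lemma of Peskine and Szpiro [19].

Fix $s_1<\dots<s_k$ with $s_i\ge m(i-1)$, and introduce commuting variables $\zeta_1,\dots,\zeta_k$. For $0\le j\le k$, let $E_j$ be the vector space with basis

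$$\zeta_1^{a_1}\cdots\zeta_k^{a_k},\qquad a_i\ge0\ \text{ for } i\le j,\qquad a_i\le-1\ \text{ for } i>j .$$

Each $\zeta_i$ acts by multiplication, except that for $i>j$ it annihilates the monomials with $a_i=-1$. For $j\ge1$, define $\widetilde E_j$ in the same way, but allow $a_j$ to be any integer. There are exact sequences of $\mathbb Q[\zeta_1,\dots,\zeta_k]$-modules

$$0\to E_j\to\widetilde E_j\to E_{j-1}\to0 .\tag{16}$$

On the tensor product of $A$ with any of these modules, let

$$\delta=\sum_{i=1}^kv_{s_i}\otimes\zeta_i$$

act by left multiplication. Then $\delta^2=0$.

**Lemma 7.** *For $1\le j\le k$, if $x\in A_{j-1}\otimes\widetilde E_j$ and $\delta x=0$, then $x\in\delta(A_{j-2}\otimes\widetilde E_j)$.*

*Proof.* The module $\widetilde E_j$ is a direct sum of copies of $B=\mathbb Q[\zeta_1,\dots,\zeta_{j-1},\zeta_j^{\pm1}]$, one for each choice of $(a_{j+1},\dots,a_k)$. Assign to that copy the depth $-\sum_{i>j}a_i\ge0$.

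Write $\delta=\delta'+\delta''$, where $\delta'$ contains the terms with $i\le j$. The operator $\delta''$ lowers the depth by one. The operator $\delta'$ acts on each copy of $A\otimes B$ as multiplication by

$$\zeta_j\Big(v_{s_j}+\sum_{i<j}\frac{\zeta_i}{\zeta_j}\,v_{s_i}\Big).$$

Here $\zeta_j$ is a unit, $s_i<s_j$ for $i<j$, and $s_j\ge m(j-1)$. So Lemma 6 applies in degree $j-1$.

The component of $x$ of greatest depth is annihilated by $\delta'$. It therefore equals $\delta'y$ for some $y$ of the same depth. Then $x-\delta y$ is annihilated by $\delta$ and has only components of smaller depth. Repeating this step finitely many times proves the lemma. ∎

Consider the elements

$$\xi_j=v_{s_j}\cdots v_{s_1}\otimes(\zeta_{j+1}\cdots\zeta_k)^{-1}\in A_j\otimes E_j .$$

We claim that $\xi_j\notin\delta(A_{j-1}\otimes E_j)$ for $0\le j\le k$. For $j=0$ this holds because $\xi_0\neq0$ and $A_{-1}=0$.

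Assume the claim for $j-1$, and suppose that $\xi_j=\delta x$ with $x\in A_{j-1}\otimes E_j$. Lift $\xi_{j-1}$ to

$$\widetilde\xi=v_{s_{j-1}}\cdots v_{s_1}\otimes(\zeta_j\cdots\zeta_k)^{-1}\in A_{j-1}\otimes\widetilde E_j .$$

In $\delta\widetilde\xi$, the terms with $i<j$ vanish because they repeat a generator. Those with $i>j$ vanish by the definition of $\widetilde E_j$. Hence $\delta\widetilde\xi=\xi_j$, and $\delta(\widetilde\xi-x)=0$.

Lemma 7 gives $\widetilde\xi-x=\delta y$ for some $y$. Project this equation to $A\otimes E_{j-1}$ by (16). The element $x$ maps to zero, so $\xi_{j-1}$ lies in the image of $\delta$. This contradiction proves the claim.

In particular $\xi_k\ne0$, which is (14). Theorem 2(a) is now proved for both parities.

## 8. Completion to a term of the expansion

To prove Theorem 2(b), we must produce the auxiliary factor $f$ from the interaction with $\ell$ further particles.

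Take independent indeterminates $u_1,u_2,\dots$ and put

$$P(z)=1+\sum_{r\ge1}u_rz^r,\qquad P(z)^m=1+\sum_{r\ge1}c_rz^r .$$

Each $c_r$ equals $mu_r$ plus a polynomial in $u_1,\dots,u_{r-1}$, so the $c_r$ are algebraically independent. In $\prod_{i\le k}P(z_i)^m$, the coefficients of the distinct monomials in the $c_r$ are the monomial symmetric polynomials in $z_1,\dots,z_k$. These span all symmetric polynomials, so Theorem 2(a) gives

$$[z^s]\,\Delta_k^m\prod_{i=1}^kP(z_i)^m\ne0 .\tag{17}$$

Let $P_0(z)=1+u_1z+\dots+u_\ell z^\ell$. Then $P^m=P_0^m+P_1$, where $P_1$ is divisible by $z^{\ell+1}$. Expanding (17), we find a set $J\subset\{1,\dots,k\}$ with

$$[z^s]\,\Delta_k^m\prod_{i\notin J}P_0(z_i)^m\prod_{i\in J}P_1(z_i)\neq0.\tag{18}$$

Here and below, $i\notin J$ means $i\in\{1,\dots,k\}\setminus J$. The degree of $z^s$ exceeds that of $\Delta_k^m$ by $n$, so

$$|J|\le \frac n{\ell+1}.\tag{19}$$

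In (18), extract first the coefficients in the variables outside $J$. The factors $P_1$ do not involve these variables. Therefore

$$\Big[\prod_{i\notin J}z_i^{s_i}\Big]\,\Delta_k^m\prod_{i\notin J}P_0(z_i)^m\ne0\tag{20}$$

as a polynomial in $u_1,\dots,u_\ell$ and the variables $z_i$ with $i\in J$.

Put $N=k+\ell$ and substitute $P_0(z)=\prod_{j=k+1}^N(1-z/z_j)$. The coefficients $u_1,\dots,u_\ell$ remain algebraically independent, so (20) remains true. We have

$$\Delta_N^m=\Big(\Delta_k^m\prod_{i\notin J}P_0(z_i)^m\Big)\Big(\prod_{i\in J}P_0(z_i)^m\prod_{j>k}z_j^{mk}\prod_{k<i<j\le N}(z_j-z_i)^m\Big).$$

The second factor is non-zero and contains none of the variables extracted in (20). Consequently

$$\boxed{\ \Big[\prod_{i\notin J}z_i^{s_i}\Big]\,\Delta_N^m\neq0 .\ }$$

Some monomial of $\Delta_N^m$ thus has all the $s_i$ with $i\notin J$ among its exponents. Sorting the exponents and using (19) proves Theorem 2(b).

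*Proof of Theorem 3.* Put

$$r=\lceil H/m\rceil,\qquad \ell=\lceil\sqrt{HN}\,\rceil,\qquad k=N-\ell .$$

Then $r\le H\le\ell\le N$, so $s_i=\nu_{i+r}$ defines a configuration of length $k$. It satisfies

$$0\le mr-H\le s_i-\lambda_i\le mr+H\le(m+1)H .$$

Theorem 2(b) applies with $n\le(m+1)HN$. It yields $\mu$ with $C_\mu^{(N)}\ne0$ that shares with $\nu$ at least

$$N-\ell-\frac{(m+1)HN}{\ell+1}\ \ge\ N-(m+3)\sqrt{HN}$$

parts. ∎

## 9. The number of terms

### 9.1 The lower bound

Let $\mathcal B(N,H)$ be the set of configurations satisfying the hypothesis of Theorem 3. Any non-negative integers $g_1,\dots,g_{N-1}$ define a configuration by

$$\nu_i=(m-w)(i-1)+\sum_{j<i}g_j,\qquad\text{so that}\qquad \nu_i-\lambda_i=\sum_{j<i}(g_j-w).$$

Choose the $g_j$ independently, with the geometric law

$$\Pr(g_j=g)=\frac{w^g}{(w+1)^{g+1}}=\frac1\kappa\Big(\frac w{w+1}\Big)^{g-w}.$$

This law has mean $w$, so $\nu_i-\lambda_i$ is a centred random walk with finite, non-zero variance. Each element of $\mathcal B(N,H)$ has probability at most $2^H\kappa^{-(N-1)}$.

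By Donsker's theorem there are $a>0$ and $H_0$, depending only on $m$, with the following property. For $H\ge H_0$, with probability at least $a$, a walk started at zero stays in $[-H/2,H/2]$ for $H^2$ steps and ends at a non-negative point. The same holds with a non-positive endpoint.

In successive blocks of $H^2$ steps, impose on the increments whichever of these two events is directed towards the origin. The walk then lies in $[-H/2,H/2]$ at the end of each block, and in $[-H,H]$ throughout. Hence $\Pr(\nu\in\mathcal B(N,H))\ge a^{1+N/H^2}$, and

$$|\mathcal B(N,H)|\ge\kappa^{N-1}\,2^{-H}\,a^{1+N/H^2}.\tag{21}$$

Let $d=\lfloor(m+3)\sqrt{HN}\rfloor$, and suppose $d\le N$. By Theorem 3, every element of $\mathcal B(N,H)$ arises from some $\mu$ with $C_\mu^{(N)}\neq0$ by removing $d$ parts and inserting $d$ parts smaller than $(m+1)N$. Therefore

$$|\mathcal B(N,H)|\le\mathcal T_m(N)\,\big[(m+1)N^2\big]^d .\tag{22}$$

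Combining (21) and (22), we obtain

$$\log\mathcal T_m(N)\ge N\log\kappa-c'\Big(\frac N{H^2}+\sqrt{HN}\,\log N\Big),$$

where $c'$ depends only on $m$. Take $H=\lfloor(N/\log^2N)^{1/5}\rfloor$. For large $N$ we have $H\ge H_0$ and $d\le N$, and both error terms are $O(N^{3/5}(\log N)^{4/5})$. The remaining values of $N\ge2$ are covered by enlarging $c$, since $\mathcal T_m(N)\ge1$. Together with (3), this proves Theorem 1. ∎

### 9.2 Mixed terms in the energy and the two-body density

For odd $m\ge3$, the formulas of [1] also run over pairs $(\mu,\nu)$ that share exactly $N-2$ parts and satisfy $C_\mu^{(N)}C_\nu^{(N)}\ne0$. These pairs have the same growth rate $\kappa$.

A given $\mu$ has at most $mN^3$ partners, since the sum of the two changed parts is fixed. It also has at least one. The coefficient of $z_3^{\mu_3}\cdots z_N^{\mu_N}$ in $\Delta_N^m$ is a non-zero homogeneous antisymmetric multiple of $(z_2-z_1)^m$. It cannot be proportional to $z_1^{\mu_1}z_2^{\mu_2}-z_1^{\mu_2}z_2^{\mu_1}$, which vanishes only to first order on the diagonal. It therefore contains a second pair of exponents with the same sum, and this pair defines $\nu$.

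### 9.3 Hankel determinants and discriminants

Replacing each power $z_i^j$, for $j\ge0$, by an indeterminate $a_j$ turns $\Delta_N^2/N!$ into $\det(a_{i+j-2})_{i,j=1}^N$. Hence $\mathcal T_2(N)$ is the number of distinct monomials in the generic Hankel determinant [10].

Dividing the expansion of $\Delta_N^3$ by $\Delta_N$ shows that $\mathcal T_3(N)$ is the number of Schur functions in the discriminant $\Delta_N^2$. It is also the number of Slater determinants in the angular momentum expansion of the Laughlin state at filling $1/3$. By Theorem 1,

$$\boxed{\ \lim_{N\to\infty}\mathcal T_2(N)^{1/N}=\lim_{N\to\infty}\mathcal T_3(N)^{1/N}=\frac{27}4 .\ }$$

## 10. Concluding remarks

For each fixed $\Gamma=4,6,8,\dots$, the non-zero terms of the monomial expansion grow at the same exponential rate as the admissible partitions. Even a complete list of the vanishing coefficients would shorten the sum (2) by a factor of at most $\exp[O(N^{3/5}(\log N)^{4/5})]$. No selection rule can therefore lower the exponential cost of evaluating the partition averages of [1] term by term. The conclusion is the same for the hard and soft disks, since the coefficients do not depend on the confinement.

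The result does not bound the cost of methods that reorganize the sum, such as matrix product representations. Nor does it say how many terms are needed for a prescribed accuracy, because the proof gives no useful estimate of their sizes. We also do not know whether the exponent $3/5$ can be lowered, or whether $\mathcal T_m(N)/\mathcal N_m(N)$ stays bounded away from zero.
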